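# The Price of Anonymous Delay in Matérn Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential optimisation of a smooth unknown function often relies on feedback that arrives late and only as a total, with no record of which query produced which reward. With such a record, delay is known to add only its own length to the regret of a kernel bandit. Without it, the penalty is known to remain additive for finitely many arms. We determine the cost of anonymity on a continuous domain. For the Matérn kernel of smoothness $\nu$ in dimension $d$, with $\alpha=\nu/d$ and delays between $L$ and $L+W$, the minimax regret over $T$ steps is
$$\tilde\Theta\Big(T^{\frac{1+\alpha}{1+2\alpha}}+T^{\frac1{1+\alpha}}W^{\frac{\alpha}{2+2\alpha}}+T^{\frac12-\alpha}W^{\frac12+\alpha}+L+W\Big).$$
An additive penalty is therefore possible exactly when $\nu\ge d$. For $\nu<d$, the standard remedy of repeating an action until its rewards arrive is polynomially suboptimal, and our algorithm instead mixes many actions on purpose. We also find the minimax regret for Hölder and Lipschitz functions. Hölder and Matérn classes have the same rate without delay, but anonymity separates them.

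## 1 Introduction

In a kernel bandit problem, a learner queries an unknown smooth function, receives noisy rewards, and tries to earn nearly as much as the best query would. Smoothness allows one reward to inform the learner about a whole neighbourhood. This presumes that the learner knows where the reward came from.

Many applications offer no such attribution. An advertiser who tunes a campaign sees daily sales, each caused by some earlier exposure. An operator who tunes a flow reactor measures an outflow that blends material from many earlier settings. Pike-Burke et al. (2018) formalised this as *delayed, aggregated anonymous feedback* and asked what the lost information costs. For $K$ arms they bounded the cost by an additive $\tilde O(K\,\mathbb E[\tau])$, where $\tau$ is the delay. For kernel bandits whose rewards are labelled by their queries, Vakili et al. (2023) obtained an additive $\tilde O(\mathbb E[\tau])$. To our knowledge, it has remained open whether kernel bandits keep an additive penalty under anonymity, and what the optimal regret is if they do not.

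We answer both questions for Matérn kernels. Let $\alpha=\nu/d$ and suppose that delays lie between $L$ and $L+W$. We call $L$ the *latency* and $W$ the *spread*. Up to logarithmic factors, the minimax regret is
$$\Phi(T,L,W)=T^{\frac{1+\alpha}{1+2\alpha}}+T^{\frac1{1+\alpha}}W^{\frac{\alpha}{2+2\alpha}}+T^{\frac12-\alpha}W^{\frac12+\alpha}+L+W .$$
The first term is the rate without delay. Latency is always additive, whereas spread can multiply a power of $T$. Our algorithm, Pooled Elimination, attains this rate even when delays depend on the action and the reward. The lower bound holds even when delays are independent with a known law.

For $\nu$-Hölder functions we show that the rate is instead
$$\Psi(T,L,W)=T^{\frac{1+\alpha}{1+2\alpha}}+T^{1-\alpha}W^{\alpha}+L+W .$$
On the Matérn class, $\Psi$ also bounds from below the regret of every algorithm that holds each action for $W$ steps. As an example, take $d=1$, $\nu=1/2$, $L=0$ and $W=T^{3/4}$.

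| Feedback and method | Regret, up to logarithms |
|---|---|
| Anonymous, bound of Pike-Burke et al. on the best grid | $T^{22/24}$ |
| Anonymous, lower bound for holding each action $W$ steps | $T^{21/24}$ |
| **Anonymous, minimax (this paper)** | $T^{19/24}$ |
| Labelled, minimax | $T^{18/24}$ |

## 2 Background and Related Work

We first review the rates known without anonymity, then the work on anonymous feedback, and finally the sources of our tools.

**Smooth bandits without delay.** The regret analysis of kernel bandits goes back to Srinivas et al. (2010). For Matérn kernels, Scarlett et al. (2017) proved a lower bound of order $T^{\frac{1+\alpha}{1+2\alpha}}$. The batched elimination algorithm of Li and Scarlett (2022), among others, matches it up to logarithms. Hölder classes have the same rate (Liu et al., 2021). Local polynomial methods for the two classes appear in that work and in Lee et al. (2022).

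**Labelled delays.** Joulani et al. (2013) established additive penalties for finitely many arms. Verma et al. (2022) treated kernels, with the delay multiplied by the information gain. Vakili et al. (2023) removed that factor by lengthening each non-adaptive round by a high-probability bound on the delay. We use their device to handle latency and exponential tails. Recent work covers linear bandits (Schlisselberg et al., 2026) and Lipschitz bandits (Liu et al., 2026). All of these results require labelled rewards.

**Anonymous delays.** The closest work is Pike-Burke et al. (2018), whose bound is $O(\sqrt{KT\log K}+K\,\mathbb E[\tau]\log T)$. For $\nu<1$, applying it on the best grid gives
$$\tilde O\Big(T^{\frac{1+\alpha}{1+2\alpha}}+T^{\frac1{1+\alpha}}\,\mathbb E[\tau]^{\frac{\alpha}{1+\alpha}}\Big).$$
Rewards that are split over several steps are studied by Cesa-Bianchi et al. (2018), Garg and Akash (2019), Wang et al. (2021), and Pedramfar and Aggarwal (2023). The last of these observes that repeating actions is the idea common to this literature. Zhang et al. (2022) consider Gaussian process bandits that observe spatial averages, without delay.

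**Sketching and communication.** Our estimator applies CountSketch (Charikar et al., 2002) to a multiscale expansion built from barycentric spanners (Awerbuch and Kleinberg, 2008). The exponent $\frac12+\alpha$ also governs the uniform approximation of Sobolev functions from random linear functionals (Mathé, 1991; Heinrich, 1992). Here the functionals are noisy and must be supported on nearly optimal points.

Our lower bounds use bump functions, as in Bull (2011) and Scarlett et al. (2017). They also use the reduction from set disjointness to finding a largest coordinate (Alon et al., 1999). Lemma A.1 is a compactly supported analogue of the convolution theorem for discrete Gaussians (Peikert, 2010).

## 3 Problem Definition

Let $\mathcal X=[0,1]^d$, fix $\nu,B>0$, and put $\alpha=\nu/d$. We consider two classes of functions $f:\mathcal X\to[0,1]$.

- The Matérn class $\mathcal F_k$ contains those with $\|f\|_{\mathcal H_k}\le B$. Here $\mathcal H_k$ is the reproducing kernel Hilbert space of the Matérn kernel $k$ of smoothness $\nu$.
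- The Hölder class $\mathcal F_H$ contains those whose partial derivatives of order at most $\lceil\nu\rceil-1$ are bounded by $B$, with the top-order ones Hölder continuous of exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.

Constants $c,C>0$ depend only on $\nu,d,B$ and the length scale of $k$, and may change from line to line. Tildes hide powers of $\log T$, and $T\ge3$.

At step $t$ the learner chooses $X_t\in\mathcal X$, which generates a reward $y_t$ and a delay $\tau_t$. The regret is $\mathcal R(T)=\sum_{t=1}^T(\max f-f(X_t))$.

**Assumption 3.1.** Each $x$ has an unknown law $P_x$ on $[0,1]\times\{0,1,2,\dots\}$ whose first coordinate has mean $f(x)$. Given $X_t$ and everything generated before it, $(y_t,\tau_t)$ has law $P_{X_t}$.

We call the delays *exogenous* if every $P_x$ is the product of a reward law and one common delay law.

**Anonymous feedback.** At the end of step $t$ the learner observes only
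$$Z_t=\sum_{s\le t}y_s\mathbf 1\{s+\tau_s=t\}.$$

**Assumption 3.2.** For known integers $L\ge0$ and $W\ge1$, all delays lie in $[L,L+W]$.

Theorem 6.3 and Corollary 6.4 relax this assumption.

## 4 Confidence Bounds

Fix a finite nonempty set $S\subset[0,1)^d$ and parameters $\varepsilon,\delta\in(0,1/2]$. We construct a non-adaptive schedule that plays only points of $S$ and estimates $f$ uniformly on $S$. For a signed measure $\mu$ on $S$, write $\mu f=\sum_x\mu(x)f(x)$ and $\|\mu\|=\sum_x|\mu(x)|$.

**Probes.** Let $n\ge W$. To measure $\pi f$ for a probability measure $\pi$, play independent draws from $\pi$ at steps $t+1,\dots,t+W+n$. Then average the $n$ observations
$$Z_{t+L+W+1},\dots,Z_{t+L+W+n}.$$
To *probe* a signed measure $\mu$, write $\mu=a_+\pi_+-a_-\pi_-$, where $\pi_\pm$ are probability measures on $S$, $a_\pm\ge0$ and $a_++a_-=\|\mu\|$. Measure $\pi_+f$ and $\pi_-f$, and combine the results with these weights.

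**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, a probe uses $2(n+W)$ plays, has mean $\mu f$, and has variance at most $2\|\mu\|^2/n$. Probes that are fixed in advance and played back to back are independent.*

Every probe costs at least $W$ steps, however little accuracy is needed. It can therefore pay to measure many quantities in one probe, provided that most of them are small.

**A multiscale expansion.** Let $\mathcal P$ be the polynomials of degree less than $\lceil\nu+d/2\rceil$, and let $q$ be the least power of two with $q\ge\dim\mathcal P$. Level $j\ge0$ consists of the $M_j=2^{jd}$ half-open dyadic cubes of side $2^{-j}$.

For a cube $Q$ that meets $S$, let $V_Q$ be the space of restrictions of $\mathcal P$ to $S\cap Q$. Choose a set $\mathcal N_Q\subset S\cap Q$ of $\dim V_Q$ nodes that maximises the absolute determinant of the evaluation matrix of a basis of $V_Q$. By Cramer's rule, the Lagrange functions $\ell_{Q,z}\in V_Q$ satisfy $|\ell_{Q,z}|\le1$ on $S\cap Q$. The map
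$$I_Qg=\sum_{z\in\mathcal N_Q}g(z)\,\ell_{Q,z}$$
is a projection onto $V_Q$.

For $z\in\mathcal N_Q$, define the *detail* $c_{Q,z}=f(z)-I_{Q^+}f(z)$, where $Q^+$ is the parent of $Q$. At level $0$ put $c_{Q,z}=f(z)$. Let $Q_j$ be the cube of level $j$ that contains a given $x\in S$. Since $I_Q$ fixes the restriction of $I_{Q^+}f$, telescoping gives
$$I_{Q_J}f(x)=\sum_{j=0}^J\ \sum_{z\in\mathcal N_{Q_j}}c_{Q_j,z}\,\ell_{Q_j,z}(x).\tag{1}$$

We list the details of level $j$ as $c_1,\dots,c_{K_j}$, adding zeros so that $K_j=qM_j$. Each has the form $c_i=\mu_if$ for a known signed measure $\mu_i$ on $S$ with $\|\mu_i\|\le q+1$.

**Lemma 4.2.** *There is a constant $A\ge1$, independent of $S$, such that the following hold at every level $j$.*

1. *If $f\in\mathcal F_k\cup\mathcal F_H$, then $|f-I_Qf|\le AM_j^{-\alpha}$ on $S\cap Q$ for every cube $Q$.*
2. *If $f\in\mathcal F_k$, then $\sum_{i=1}^{K_j}c_i^2\le A^2M_j^{-2\alpha}$.*

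For a Hölder function, every detail can have size $M_j^{-\alpha}$. For a Matérn function, only a bounded number can. This difference is what makes pooling useful.

**Pooled estimates.** Let $J$ be the least level with $AM_J^{-\alpha}\le\varepsilon/4$, and put $\eta=\varepsilon/(4q(J+1))$. For $j\le J$, let $b_j$ be the least power of two with
$$b_j\ge\min\Big\{K_j,\ \max\Big\{1,\ \frac{8A^2M_j^{-2\alpha}}{\eta^2},\ \frac{K_j}{\eta\sqrt W}\Big\}\Big\}.\tag{2}$$
Set $m_j=K_j/b_j$ and $n_j=\max\{W,\lceil16(q+1)^2m_j^2/\eta^2\rceil\}$. One *sketch* of level $j$ proceeds as follows.

1. Partition $\{1,\dots,K_j\}$ uniformly at random into $b_j$ pools of size $m_j$, and draw independent uniform signs $\xi_i$.
2. For each pool $G$, probe $\sum_{i\in G}\xi_i\mu_i$ with parameter $n_j$.
3. Estimate $c_i$ by $\xi_i$ times the result for its pool.

We run $\rho=\lceil8\log(2K_J/\delta)\rceil$ independent sketches of each level, and then play any point of $S$ for $L$ more steps. Substituting the median estimate of each detail into (1) defines $\hat f$. The *unpooled* variant takes $b_j=K_j$ at every level.

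**Lemma 4.3.** *Under Assumptions 3.1 and 3.2, for $f\in\mathcal F_k$ we have $\max_S|\hat f-f|\le\varepsilon/2$ with probability at least $1-\delta$. The schedule has length at most $L+C\log^3(1/\varepsilon)\log(1/(\varepsilon\delta))\,\Lambda(\varepsilon)$, where*
$$\Lambda(\varepsilon)=\varepsilon^{-2-1/\alpha}+\sqrt W\,\varepsilon^{-1-1/\alpha}+W\varepsilon^{-2/(1+2\alpha)}.$$
*For the unpooled variant, the same holds for all $f\in\mathcal F_k\cup\mathcal F_H$ with $\Lambda(\varepsilon)=\varepsilon^{-2-1/\alpha}+W\varepsilon^{-1/\alpha}$.*

## 5 Pooled Elimination

The algorithm keeps a set of candidate maximisers and halves its target error in each round. It starts from a finite grid $\mathcal X_1\subset[0,1)^d$ with $\max_{\mathcal X_1}f\ge\max f-1/T$ for every $f$ in the class. Such a grid exists because both classes are equicontinuous.

> **Algorithm 1: Pooled Elimination**
>
> For $r=1,2,\dots$, until $T$ steps have been played:
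>
> 1. Set $\varepsilon_r=2^{-r}$.
> 2. Run the schedule of Section 4 with $S=\mathcal X_r$, $\varepsilon=\varepsilon_r$ and $\delta=T^{-2}$, obtaining $\hat f_r$.
> 3. Set $\mathcal X_{r+1}=\{x\in\mathcal X_r:\hat f_r(x)\ge\max_{\mathcal X_r}\hat f_r-\varepsilon_r\}$.

The nodes are chosen inside $\mathcal X_r$, whatever its shape, so every point in every mixture is nearly optimal. No action of a round depends on that round's observations. The latency is therefore paid once per round, at a regret per step that decreases geometrically.

## 6 Analysis

We now state matching upper and lower bounds, followed by a result for delays that are only known to have a bounded mean.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, Pooled Elimination satisfies*
$$\mathbb E\,\mathcal R(T)\le C(\log T)^5\,\Phi(T,L,W)\qquad\text{for all }f\in\mathcal F_k.$$
*Its unpooled variant satisfies the same bound with $\Psi$ in place of $\Phi$, for all $f\in\mathcal F_k\cup\mathcal F_H$.*

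**Theorem 6.2.** *Let $L+W\le T$ and let the rewards be Bernoulli.*

1. *There is an exogenous delay law on $[L,L+W]$ such that every algorithm, even one that knows this law, has*
$$\sup_{f\in\mathcal F_k}\mathbb E\,\mathcal R(T)\ge c\,(\log T)^{-1-2\alpha}\,\Phi(T,L,W).$$
2. *The same holds for $\mathcal F_H$ with $\Psi$ in place of $\Phi$.*
3. *Under any exogenous delay law, an algorithm that plays at most $N$ distinct points has $\sup_{f\in\mathcal F_k}\mathbb E\,\mathcal R(T)\ge cTN^{-\alpha}$.*

**Theorem 6.3.** *Suppose that Assumption 3.1 holds and that the delays are exogenous with $\mathbb E[\tau]\le D$ for a known $D\ge1$. A variant of Algorithm 1 satisfies $\mathbb E\,\mathcal R(T)\le C(\log T)^2\,\Psi(T,0,D)$ for all $f\in\mathcal F_k\cup\mathcal F_H$.*

*Proof sketch.* Round $r$ incurs regret $O(\varepsilon_r)$ per step, so the upper bounds follow from the lengths of the rounds.

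For the lower bounds we choose a smooth delay law. Under it, the entire observation sequence can be simulated from about $T/W$ group totals. A bump of height $\varepsilon$ hidden in one of $M$ cells then takes about $M\sqrt W/\varepsilon$ steps to find, which gives the second term of $\Phi$. Moreover, two parties who each hold one summand of $f$ can compute the totals with $\tilde O(T/W)$ bits of communication. A learner with small regret would let them solve set disjointness, which gives the third term. Full proofs are in Appendix A.

**Corollary 6.4.** *Let $L+W\le T$ and $D\le T$.*

1. *If $\nu\ge d$, the minimax regret on either class is $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d}}+L+W)$. In the setting of Theorem 6.3 it is $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d}}+D)$.*
2. *If $\nu<d$, no algorithm guarantees $\tilde O(T^{\frac{\nu+d}{2\nu+d}}+\mathbb E[\tau])$ on $\mathcal F_k$, even for known, bounded, exogenous delay laws.*
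3. *For Lipschitz functions, the minimax regret is $\tilde\Theta(T^{\frac{d+1}{d+2}}+T^{1-1/d}W^{1/d}+L+W)$.*
4. *Replace Assumption 3.2 by the condition $P_x(|\tau-\bar\tau|>u)\le2e^{-u/\beta}$ for all $x$ and $u\ge0$, where $\bar\tau\ge0$ and $\beta\ge1$ are known. Then regret $\tilde O(\Phi(T,\bar\tau,\beta))$ is attainable on $\mathcal F_k$.*

An algorithm that holds each action for at least $W$ steps plays at most $\lceil T/W\rceil$ points. By Theorem 6.2(3), its regret is $\Omega(T^{1-\alpha}W^\alpha)$. When $\nu<d$, this exceeds $\Phi(T,0,W)$ by a power of $T$ for every $W=T^\theta$ with $\frac{2\alpha}{1+2\alpha}<\theta<1$. Throughout this range, holding actions is suboptimal, and the Matérn class is strictly easier than the Hölder class.

## 7 Conclusion

We determined, up to logarithmic factors, the minimax regret of Matérn and Hölder bandits under bounded anonymous delays. The latency costs an additive term. The spread does so only when $\nu\ge d$. Below that threshold, the optimal Matérn rate is attained by pooling many actions into each measurement.

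We have not optimised the logarithmic factors or the dependence of the constants on $d$, and our algorithms need to know the delay parameters. If only the mean delay is bounded, our results are tight for all Hölder classes and for Matérn classes with $\nu\ge d$. For Matérn classes with $\nu<d$, they place that rate between $\Phi(T,0,D)$ and $\Psi(T,0,D)$, and its exact value remains open.

## Appendix A: Proofs

We prove the confidence bounds first, then the upper bounds, the lower bounds and the corollary.

### A.1 Confidence bounds

**Proof of Lemma 4.1.** Consider the block of plays that measures $\pi f$. An observation $Z_u$ receives rewards only from steps $u-L-W,\dots,u-L$. For $u$ in the reading window, all of these steps belong to the block. The triples $(X_s,y_s,\tau_s)$ of the block are i.i.d., so
$$\mathbb EZ_u=\sum_{i=L}^{L+W}\mathbb E[y\mathbf 1\{\tau=i\}]=\pi f.$$
The sum over the window equals $\sum_sy_s\mathbf 1\{s+\tau_s\in\text{window}\}$, which has $n+W$ independent terms in $[0,1]$. The average therefore has variance at most $(n+W)/n^2\le2/n$.

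Each average depends only on the triples of its own block, so different averages are independent. Finally, $a_+^2+a_-^2\le\|\mu\|^2$. ∎

**Proof of Lemma 4.2.** Put $s=\nu+d/2$. We use two standard facts.

- The space $\mathcal H_k$ consists of the restrictions to $\mathcal X$ of functions in $H^s(\mathbb R^d)$. Its norm is equivalent to the least $H^s$ norm of an extension (Wendland, 2005, Chapter 10).
- On the unit cube, $\inf_{p\in\mathcal P}\|g-p\|_{H^s}\le C|g|_{H^s}$, where the seminorm is the Slobodeckij seminorm if $s$ is not an integer (Dupont and Scott, 1980). Since $s>d/2$, Sobolev embedding gives the same bound in the supremum norm.

Let $e_Q=\inf_{p\in\mathcal P}\sup_Q|f-p|$. For $f\in\mathcal F_k$, rescaling a cube of level $j$ gives $e_Q\le C2^{-j\nu}|f|_{H^s(Q)}$, and $2^{-j\nu}=M_j^{-\alpha}$. The squared seminorm is the integral of a nonnegative function over $Q$ or over $Q\times Q$. It is therefore superadditive over disjoint cubes, and
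$$\sum_{Q\text{ of level }j}e_Q^2\le CM_j^{-2\alpha}.\tag{3}$$
In particular $e_Q\le CM_j^{-\alpha}$. For $f\in\mathcal F_H$, this last bound follows from Taylor's theorem.

The map $I_Q$ fixes polynomials and has norm at most $q$ in the supremum norm. Hence $|f-I_Qf|\le(q+1)e_Q$ on $S\cap Q$, which proves the first claim.

For $j\ge1$, a parent $Q^+$ has at most $2^dq$ details among its children, each of size at most $(q+1)e_{Q^+}$. The second claim thus follows from (3) at level $j-1$. At level $0$ the sum of squares is at most $q$. ∎

**Proof of Lemma 4.3.** Fix a level and drop the index $j$.

**Step 1 (Error).** Two distinct indices share a pool with probability at most $1/b$, and never do so if $m=1$. Let $\hat c_i$ be the estimate from one sketch. Independence of the signs and Lemma 4.1 give
$$\mathbb E(\hat c_i-c_i)^2\le\frac{\mathbf 1\{m>1\}}{b}\sum_{i'}c_{i'}^2+\frac{2(q+1)^2m^2}{n}.$$
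The second term is at most $\eta^2/8$. If $m>1$, then $b<K$, so (2) and Lemma 4.2 bound the first term by $\eta^2/8$ as well. In the unpooled variant the first term vanishes.

It follows that $\Pr(|\hat c_i-c_i|>\eta)\le1/4$. By Hoeffding's inequality, the median errs by more than $\eta$ with probability at most $e^{-\rho/8}$. There are at most $2K_J$ details over all levels, so all medians are accurate with probability at least $1-\delta$. In that case (1) and Lemma 4.2 give
$$|\hat f-f|\le q(J+1)\eta+\varepsilon/4=\varepsilon/2\quad\text{on }S.$$

**Step 2 (Length).** A sketch uses
$$2b(n+W)\le C\Big(bW+\frac{K^2}{b\eta^2}\Big)$$
steps. Since $b\ge\min\{K,K/(\eta\sqrt W)\}$, we have $K^2/(b\eta^2)\le K/\eta^2+K\sqrt W/\eta$. Also,
$$bW\le2W+2W\min\{qM,\,8A^2M^{-2\alpha}\eta^{-2}\}+2K\sqrt W/\eta .$$
The minimum is at most $C\eta^{-2/(1+2\alpha)}$: use its first entry when $M\le\eta^{-2/(1+2\alpha)}$ and its second otherwise. Summing over levels and repetitions, the length is at most
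$$L+C\rho\Big(\frac{M_J}{\eta^2}+\frac{M_J\sqrt W}{\eta}+(J+1)W\eta^{-2/(1+2\alpha)}\Big).$$
The claim follows from $M_J\le C\varepsilon^{-1/\alpha}$, $J+1\le C\log(1/\varepsilon)$ and $\rho\le C\log(1/(\varepsilon\delta))$. In the unpooled variant a sketch uses at most $CK(W+\eta^{-2})$ steps, and the same summation applies. ∎

### A.2 Upper bounds

**Proof of Theorem 6.1.** By Lemma 4.3, with probability at least $1-1/T$, every completed round has $|\hat f_r-f|\le\varepsilon_r/2$ on $\mathcal X_r$. The complementary event and the discretisation each add at most $1$ to the expected regret. We work on the good event.

**Step 1 (Regret per step).** Let $x^\circ$ maximise $f$ on $\mathcal X_1$. If $x^\circ\in\mathcal X_r$, then $\hat f_r(x^\circ)\ge\hat f_r(x)-\varepsilon_r$ for all $x\in\mathcal X_r$, so $x^\circ$ survives. Every survivor $x$ satisfies $f(x)\ge f(x^\circ)-2\varepsilon_r$. Thus
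$$0\le f(x^\circ)-f(x)\le4\varepsilon_r\qquad\text{for all }x\in\mathcal X_r,\tag{4}$$
where the case $r=1$ is trivial.

**Step 2 (Summing over rounds).** Let $t_r$ be the scheduled length of round $r$. Since $t_r\ge\varepsilon_r^{-2}$, at most $1+\frac12\log_2T$ rounds are started. For these rounds, Lemma 4.3 gives $t_r\le L+C(\log T)^4\Lambda(\varepsilon_r)$. By (4), the regret against $x^\circ$ is at most
$$\sum_r4\varepsilon_r\min\{T,t_r\}\le4L+C(\log T)^5\sup_{0<\varepsilon\le1}\varepsilon\min\{T,\Lambda(\varepsilon)\}.$$
For $a>0$ and $\varepsilon\le1$,
$$\varepsilon\min\{T,a\varepsilon^{-p}\}\le\begin{cases}a^{1/p}\,T^{1-1/p},&p\ge1,\\ a,&p\le1.\end{cases}\tag{5}$$
Apply (5) to the three terms of $\Lambda$, for which $(a,p)$ is $(1,2+1/\alpha)$, $(\sqrt W,1+1/\alpha)$ and $(W,2/(1+2\alpha))$. This gives $\Phi$. For the unpooled variant, the pairs $(1,2+1/\alpha)$ and $(W,1/\alpha)$ give $\Psi$. ∎

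**Proof of Theorem 6.3.** We change only the schedule. In round $r$, let $J$ be as in Section 4 and put
$$\eta_r=\frac{\varepsilon_r}{8q},\qquad n=\big\lceil80qD+3\eta_r^{-2}\log(2T^2)\big\rceil .$$
Play each node $z$ of level $J$ for $2n$ consecutive steps, and estimate $f(z)$ by the average of the last $n$ observations. Add dummy blocks in $\mathcal X_r$ so that there are exactly $K_J$ blocks, which makes the timing deterministic. End the round with $\lceil80qD/\varepsilon_r\rceil$ plays in $\mathcal X_r$. On each cube $Q$ of level $J$, define $\hat f_r$ by applying $I_Q$ to the estimated values.

**Step 1 (Noise).** For a reading window $U$, the variables
$$y_s\mathbf 1\{s+\tau_s\in U\}-f(X_s)\Pr(s+\tau\in U)$$
are martingale differences bounded by $1$. Their conditional variances sum to at most $\sum_s\Pr(s+\tau\in U)\le n$. By the inequality of Freedman (1975), their sum exceeds $n\eta_r$ in absolute value with probability at most $2e^{-n\eta_r^2/3}\le T^{-2}$.

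Hence, with probability at least $1-1/T$, every window average is within $\eta_r$ of
$$\frac1n\sum_{t\in U}\sum_{i\ge0}\Pr(\tau=i)\,f(X_{t-i}),\tag{6}$$
where $f(X_s)$ is read as $0$ for $s\le0$.

**Step 2 (Bias).** Assume inductively that (4) holds up to round $r$. We compare (6) with $f(z)$ by splitting the lags into three groups.

- Lags $i\le n$ have $X_{t-i}=z$.
- Larger lags that reach into round $r$ or $r-1$ have total probability at most $D/n\le1/(80q)$. For them, $|f(X_{t-i})-f(z)|\le8\varepsilon_r$. When $r=1$, this bound covers all lags larger than $n$.
- Every remaining lag exceeds $80qD/\varepsilon_{r-1}$. These lags have total probability at most $2\varepsilon_r/(80q)$.

The bias is therefore at most $10\varepsilon_r/(80q)=\eta_r$. Each node value is accurate to $\varepsilon_r/(4q)$, so $|\hat f_r-f|\le\varepsilon_r/2$ on $\mathcal X_r$, and the induction continues.

Finally, $\varepsilon_r^{-2}\le t_r\le C(\varepsilon_r^{-2-1/\alpha}\log T+D\varepsilon_r^{-1/\alpha}+D\varepsilon_r^{-1})$. Summing over rounds with (5) completes the proof. ∎

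### A.3 Lower bounds

Throughout this part, rewards are Bernoulli and delays are exogenous. Put $\kappa=\lceil\log_2(100T^3)\rceil$.

**The station model.** Suppose that $4\kappa\le W\le T$. Let $h=\lfloor W/(4\kappa)\rfloor$, so that $h\ge cW/\log T$. Let $w$ be the mass function of a sum of $\kappa$ independent uniform variables on $\{0,\dots,2h-1\}$. The *smooth delay law* is the law of $L+U+U'$, where $U,U'\sim w$ are independent. It is supported in $[L,L+W]$.

In the *station model*, each step $t$ is independently assigned a station $V_t\in h\mathbb Z$, with
$$\Pr(V_t=v)=h\,w(v-t).$$
This is a probability law because $w$ is uniform modulo $h$, and it satisfies $V_t\ge t$. The learner's only feedback is the total $Y_v=\sum_{t:V_t=v}y_t$, received at the end of each step $v\in h\mathbb Z$. At most $T/h$ totals are ever received.

**Lemma A.1.** *For every algorithm facing the smooth delay law, there is an algorithm in the station model such that, for every $f$, the laws of their action sequences are within total variation distance $1/100$.*

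*Proof.* On receiving $Y_v$, the new algorithm schedules $Y_v$ unit rewards at independent times $v+L+U'$ with $U'\sim w$. It passes the resulting sums to the original algorithm. Zero rewards do not affect sums, so this is equivalent to delivering each $y_t$ at time $V_t+L+U'_t$.

Under this simulation, the probability that $y_t$ is delivered at time $u+L$ is
$$h\sum_{v\in h\mathbb Z}w(v-t)w(u-v)=\sum_{l=0}^{h-1}\sum_{v\in\mathbb Z}e^{2\pi\mathrm ilv/h}\,w(v-t)w(u-v).$$
The term $l=0$ is the corresponding probability under the smooth delay law.

Let $\psi$ be the characteristic function of one uniform summand. By Fourier inversion, the term with index $l\ne0$ has modulus at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|\psi(\omega)|^\kappa\,|\psi(2\pi l/h-\omega)|^\kappa\,d\omega .$$
At least one of the two arguments is at distance $\pi/h$ or more from $2\pi\mathbb Z$. At such an argument $\omega'$,
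$$|\psi(\omega')|\le\frac1{2h|\sin(\omega'/2)|}\le\frac12 .$$
So each term with $l\neq0$ has modulus at most $2^{-\kappa}$.

Both delivery laws are supported in $[t+L,t+L+W]$. Their total variation distance is therefore at most $\frac12(W+1)h2^{-\kappa}\le T^22^{-\kappa}$. In both models the delivery times are independent and can be drawn before play begins. We can thus couple all $T$ of them with failure probability at most $T^32^{-\kappa}\le1/100$. When the coupling succeeds, the two runs agree. ∎

**Lemma A.2.** *Let $Y$ be a sum of $g\ge1$ independent Bernoulli$(p)$ variables, and put $\sigma^2=p(1-p)>0$. Let $Y'$ be obtained by raising $m$ of the means by amounts in $[0,\varepsilon]$. Then $\mathrm{TV}(Y,Y')\le\varepsilon m/(\sigma\sqrt g)$.*

*Proof.* Write $\chi_t=(y_t-p)/\sigma$ and $\chi_E=\prod_{t\in E}\chi_t$. The $\chi_E$ are orthonormal under the first law. The likelihood ratio of the two vectors of summands is $\prod_t(1+\delta_t\chi_t/\sigma)$, where $\delta_t$ is the increase in mean $t$.

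The likelihood ratio of the sums is the conditional expectation of this product given $Y$. By exchangeability, this conditioning replaces each $\chi_E$ with $|E|=l$ by the average of all $\binom gl$ such products. That average has squared norm $1/\binom gl$. With $x=\varepsilon m/(\sigma\sqrt g)$, the chi-squared divergence is therefore at most
$$\sum_{l=1}^m\frac{\binom ml^2}{\binom gl}\Big(\frac\varepsilon\sigma\Big)^{2l}\le\sum_{l=1}^m\binom ml\Big(\frac{m\varepsilon^2}{g\sigma^2}\Big)^l\le e^{x^2}-1 .$$
If $x\le1$, then $\mathrm{TV}\le\frac12\sqrt{e^{x^2}-1}\le x$. If $x>1$, the claim is trivial. ∎

**Proof of Theorem 6.2.**

**Step 1 (Hard functions).** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with maximum $1$ and compact support in $(0,1)^d$. For $M=n^d$, split $\mathcal X$ into $M$ equal cells, and let $\phi_i$ be $\phi$ rescaled to cell $i$.

Let $g=\sum_ia_i\phi_i$. The supports are disjoint, so $\|g\|^2_{H^l(\mathbb R^d)}\le Cn^{2l-d}\|a\|_2^2$ for $l=0$ and for $l=\lceil\nu+d/2\rceil$. Hölder's inequality in the Fourier domain extends this to $l=\nu+d/2$. Hence $\|g\|_{\mathcal H_k}\le CM^\alpha\|a\|_2$. Likewise, the derivatives of $g$ of order $l\le\lceil\nu\rceil$ are at most $Cn^l\|a\|_\infty$, so its Hölder norm is at most $CM^\alpha\|a\|_\infty$.

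Constant functions on $\mathcal X$ have finite norm in both spaces. There are therefore constants $p,c_0\in(0,1/4]$ such that, for $a\ge0$,
$$p+\sum_ia_i\phi_i\ \in\ \begin{cases}\mathcal F_k&\text{if }\|a\|_2\le c_0M^{-\alpha},\\ \mathcal F_H&\text{if }\|a\|_\infty\le c_0M^{-\alpha}.\end{cases}\tag{7}$$
Below, "take $M\asymp x$" for $x\ge1$ means taking the least $d$-th power above $Cx$, for a sufficiently large constant $C\ge4$.

**Step 2 (One hidden bump).** Let $\varepsilon=c_0M^{-\alpha}$, $f_0=p$ and $f_i=p+\varepsilon\phi_i$. These functions lie in both classes. Let $\mathbb P_i$ be the law of the actions under $f_i$, and put
$$\Delta=\frac1M\sum_{i=1}^M\mathrm{TV}(\mathbb P_0,\mathbb P_i).$$
The events $E_i$ that more than $T/2$ plays fall in cell $i$ are disjoint. If $\Delta\le1/4$, then some $i$ has $\mathbb P_i(E_i)\le1/M+1/4\le1/2$, and for that $i$,
$$\mathbb E_i\mathcal R(T)\ge\varepsilon T/4=cTM^{-\alpha}.\tag{8}$$
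We bound $\Delta$ in three ways.

*Few distinct points.* The runs under $f_0$ and $f_i$ can be coupled to agree until cell $i$ is played. If at most $N$ points are played, then $\Delta\le N/M$. Taking $M\asymp N$ in (8) proves part 3.

*Noise alone.* Reveal all rewards and delays. A play in cell $i$ contributes at most $2\varepsilon^2/p$ to the Kullback–Leibler divergence from $f_0$ to $f_i$, and other plays contribute nothing. The chain rule, Pinsker's inequality and Jensen's inequality give $\Delta\le\sqrt{\varepsilon^2T/(pM)}$. Taking $M\asymp T^{1/(1+2\alpha)}$ yields, for any delay law, the lower bound
$$cT^{\frac{1+\alpha}{1+2\alpha}}.\tag{9}$$

*Dilution.* Suppose that $W\ge4\kappa$. Use the smooth delay law and pass to the station model. Let $g_v$ be the number of steps assigned to station $v$, and let $m_{v,i}$ count those played in cell $i$.

Rewards assigned to $v$ influence nothing before the end of step $v$, so we may draw them at that time. Couple the runs under $f_0$ and $f_i$ by sharing the station assignments and the algorithm's randomness. While the runs agree, couple each new total maximally. By Lemma A.2, the runs separate with probability at most
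$$\frac\varepsilon\sigma\,\mathbb E_0\sum_{v\le T:\,g_v>0}\frac{m_{v,i}}{\sqrt{g_v}},$$
where the expectation is taken in the station model.

Now $\sum_im_{v,i}=g_v$. By Cauchy–Schwarz, $\sum_{v\le T}\sqrt{g_v}\le\sqrt{(T/h)\,T}$. Applying Lemma A.1 to both runs gives
$$\Delta\le\frac2{100}+\frac{\varepsilon T}{\sigma M\sqrt h}.$$
Taking $M\asymp(T/\sqrt h)^{1/(1+\alpha)}$ in (8) yields the lower bound
$$cT^{\frac1{1+\alpha}}h^{\frac\alpha{2+2\alpha}}.\tag{10}$$

**Step 3 (Many bumps).** We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Alice holds $u\in\{0,1\}^M$ and Bob holds $u'\in\{0,1\}^M$, with the promise that $u_i=u'_i=1$ for at most one $i$. Any public-coin protocol that decides whether such an $i$ exists, with error at most $1/3$, communicates $\Omega(M)$ bits.

Again let $W\ge4\kappa$ and use the smooth delay law. Define
$$f_{u,u'}=p+\varepsilon\sum_i(u_i+u_i')\phi_i,\qquad\varepsilon=\begin{cases}\frac{c_0}2M^{-\alpha-1/2}&\text{for }\mathcal F_k,\\[2pt] \frac{c_0}2M^{-\alpha}&\text{for }\mathcal F_H.\end{cases}$$
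By (7), these functions lie in the respective class.

Suppose that an algorithm has expected regret at most $\varepsilon T/20$ on all of them. If $u_i=u_i'=1$, every play outside cell $i$ costs at least $\varepsilon$. By Markov's inequality and Lemma A.1, the station version of the algorithm then makes more than half of its plays in cell $i$ with probability at least $0.89$.

Alice and Bob both simulate this station algorithm, using public coins for its randomness and for the station assignments. A further fair public coin, hidden from the algorithm, gives each step to one of them. The owner of step $t$ privately draws a Bernoulli reward. Alice uses the mean $p+2\varepsilon\sum_iu_i\phi_i(X_t)$, and Bob uses the same expression with $u'$. Averaged over the coin, the reward is Bernoulli with mean $f_{u,u'}(X_t)$, as required.

At each station they exchange their subtotals, so both learn $Y_v$. At the end they exchange their bits for the most played cell, and report an intersection if both bits are $1$. This protocol errs with probability at most $0.11$ and uses at most
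$$2(T/h)\lceil\log_2(T+1)\rceil+2$$
bits. Taking $M\asymp(T/h)\log T$ contradicts the communication bound. The worst-case regret therefore exceeds $\varepsilon T/20$, which is at least
$$cT\Big(\frac h{T\log T}\Big)^{\alpha+1/2}\ \text{ on }\mathcal F_k,\qquad cT\Big(\frac h{T\log T}\Big)^{\alpha}\ \text{ on }\mathcal F_H.\tag{11}$$

**Step 4 (Combining the bounds).** Under the constant delay $L+W$, the first $L+W$ actions do not depend on $f$. With $M=4^d$, some cell $i$ receives at most a quarter of them in expectation. The regret under $f_i$ is then at least $c(L+W)$.

If $W\ge4\kappa$, substitute $h\ge cW/\log T$ into (10) and (11). Together with (9) and the bound just proved, these give every term of $\Phi$ and of $\Psi$ up to a factor $C(\log T)^{1+2\alpha}$.

If $W<4\kappa$, the terms containing both $T$ and $W$ are at most $C(\log T)^{\alpha+1/2}$ times (9). This is because each of $\frac1{1+\alpha}$, $\frac12-\alpha$ and $1-\alpha$ is at most $\frac{1+\alpha}{1+2\alpha}$.

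Each bound uses one fixed delay law. Choosing the law that gives the largest bound proves parts 1 and 2. ∎

### A.4 Proof of Corollary 6.4

For part 1, $\alpha\ge1$ gives $T^{1-\alpha}W^\alpha\le W$, and likewise for $D$. The upper bounds follow from the unpooled case of Theorem 6.1 and from Theorem 6.3. The lower bounds follow from Theorem 6.2, using $L=0$ and $W=\lfloor D\rfloor$ for the second claim.

For part 2, take $L=0$ and $W=\lfloor T^{\frac{1+\alpha}{1+2\alpha}}\rfloor$, so that $\mathbb E[\tau]\le W$. The second term of $\Phi$ equals
$$W\Big(T^{\frac2{2+\alpha}}/W\Big)^{\frac{2+\alpha}{2+2\alpha}}.$$
For $\alpha<1$ we have $\frac2{2+\alpha}>\frac{1+\alpha}{1+2\alpha}$. This term therefore exceeds $W$ by a positive power of $T$, and Theorem 6.2 gives the claim.

Part 3 is the case $\nu=1$ of Theorems 6.1 and 6.2 for $\mathcal F_H$.

For part 4, put $u=\beta\log(2T^2)$, $L=\max\{0,\lfloor\bar\tau-u\rfloor\}$ and $W=\lceil2u\rceil+1$. With probability at least $1-1/T$, all $T$ delays lie in $[L,L+W]$. On that event, the run coincides with one in which the delays are clipped to this interval. Theorem 6.1 applies to the clipped environment, and the two expected regrets differ by at most $1$. ∎
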